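# A Short Proof of Stability for Mechanical Learning with Orthonormality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of Fiori's stability theorem for the second-order ("mechanical") learning rule with orthonormality constraints. Square and rectangular connection matrices are treated together, for a criterion of class $C^1$. All trajectories are bounded, strict local minimizers are Lyapunov stable, and, with friction, a local minimizer is asymptotically stable if and only if it is an isolated critical point. The original statement omits strictness and isolation, and is false without them. In the rectangular case, convergence concerns the connection matrix and its velocity, since the angular velocity need not decay. The proof consists of an energy identity, Dirichlet's barrier argument and one integration of the learning equation. It uses no invariance principle, no Barbalat lemma and no second derivative.

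*Keywords:* Learning with orthonormality constraints; Stiefel manifold; second-order learning; Lyapunov stability.

## 1. Introduction

Principal and independent component analysis both require a criterion to be minimized over matrices with orthonormal columns. Fiori [1, 2] proposed doing so by letting the connection matrix of a neural layer rotate like a rigid body in a viscous medium, with the criterion as potential energy. The main result of Ref. 1, stated there as Theorems 6 and 7, is that such a body settles at a minimum. The purpose of the present paper is to prove this by a shorter route.

We first recall the learning rule and the statement, and then relate the proof to earlier work.

### 1.1. *Formalization of the learning rule*

For $1\le q\le p$ and $m\neq0$, let $\mathcal H_m=\{M\in\mathbb R^{p\times q}\mid M^TM=m^2I_q\}$. The mechanical rule is

$$\dot M=\sigma BM,\qquad \dot B=H-H^T,\qquad H=-(\kappa\nabla U+\mu BM)M^T,$$

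where $M(0)\in\mathcal H_{m_0}$, the $p\times p$ matrix $B(0)$ is skew-symmetric, $\sigma>0$ and $\kappa,\mu\ge0$. Throughout, the criterion $U$ is of class $C^1$ on an open set containing the matrices under consideration.

Take $M/m_0$, $\sigma B$, $\sigma\kappa U(m_0\,\cdot)$ and $m_0^2\mu$ as the new $M$, $B$, $U$ and $\mu$. The rule becomes

$$\dot M=BM,\qquad \dot B=H-H^T,\qquad H=-(\nabla U+\mu\dot M)M^T, \tag{1}$$

with $M(0)\in\mathcal H:=\mathcal H_1$. It therefore suffices to study Eq. (1). The value $\kappa=0$ corresponds to a constant criterion. Minimizers and critical points always refer to the restriction of $U$ to $\mathcal H$.

### 1.2. *The statement to be proved*

Let $M_\star$ be a minimizer. Theorem 6 of Ref. 1 asserts that, for $q=p$, the state $(B,M)=(0,M_\star)$ is asymptotically stable when $\mu>0$ and "simply stable" when $\mu\ge0$. Theorem 7 asserts the same of $M_\star$ for $q\le p$. The argument given there for simple stability is that the motion is confined to a compact set.

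Taken literally, the asymptotic claim is false: if $U$ is constant, every state $(0,M)$ is an equilibrium. We prove it in exactly the cases where it is true, namely when $M_\star$ is an isolated critical point (Corollary 1). Confinement is proved for every criterion (Lemma 1), and Lyapunov stability for every strict local minimizer. Non-strict global minimizers are covered by treating the whole set of them as the equilibrium (Theorem 2).

The complete proof is in Section 3. Section 2 is independent of it and gives a short proof of the first-order characterization, Theorem 1 of Ref. 1. Section 4 contains a refinement for rectangular matrices and a discussion of the hypotheses.

### 1.3. *Connections to earlier proofs*

In Ref. 1 the energy balance is obtained for $q=p$ by computing $\ddot M$ and expanding $\operatorname{tr}(\ddot M^T\dot M)$. The rectangular case is then handled by completing $M$ to a square matrix. The derivative of the energy vanishes whenever $\dot M=0$, so asymptotic stability needs a further argument, which is not supplied.

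The shortest treatment known to us is that of Tao and Ohsawa [3]. It concerns compact Lie groups and includes the case $q=p$ of Eq. (1). They differentiate the energy in the Lie-algebra variable and note that the dissipation can vanish identically only at an equilibrium. The conclusion then rests on the Barbashin–Krasovskii–LaSalle invariance principle (Ref. 4, Chap. 7). Kong, Wang and Tao [5] give an energy argument for a different equation on the Stiefel manifold. Other proofs for damped systems differentiate the criterion twice [6], or add a cross term to the energy of a $C^2$ potential [7, 8].

Our energy is the one of Refs. 1 and 3, and we differentiate it in the Lie-algebra variable as in Refs. 3 and 6. The same line of computation turns out to serve for all $q\le p$. The barrier argument is Dirichlet's [9].

The main saving is in the convergence step. The invariance principle requires a continuous flow, the invariance of limit sets, the constancy of the energy on them, and a description of the motions without dissipation. All four are replaced here by one remark: *a non-zero torque at a limit point would make the angular velocity unbounded.* Integration over shifted time intervals is a familiar device for gradient-like systems (see Ref. 4, Chaps. 1 and 6), and we do not claim it as new. We apply it on arbitrarily long intervals, so that only boundedness of $B$ is needed. This is what makes the rectangular case, where $B$ need not decay, as easy as the square one.

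**Notation:** We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and $\|X\|^2=\langle X,X\rangle$. Since the vector field in Eq. (1) is continuous, solutions exist locally. Uniqueness is never used, and all statements hold for every maximal solution.

## 2. First-Order Learning

The gradient rules that keep the columns of $M$ orthogonal and of equal length are characterized as follows.

**Theorem 1**

*Let $M(t)$ solve $\dot M=-\nabla U$ on an interval containing $0$, with $M(0)\in\mathcal H_{m_0}$. Then $M(t)\in\mathcal H_{m(t)}$ for some nowhere-zero $C^1$ function $m$ if and only if there are $C^1$ functions $\Theta(t)\in\mathbb R^{p\times p}$ and $\alpha(t)\in\mathbb R$ such that, along the trajectory,*

$$\nabla U=(\dot\Theta-\dot\alpha I_p)M \tag{2}$$

*with $M^T\dot\Theta M$ skew-symmetric. In that case $\dot\alpha=\dot m/m$.*

**Proof**

Put $G=M^TM$. Whenever Eq. (2) holds,

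$$\dot G-2\dot\alpha G=-M^T\dot\Theta M-(M^T\dot\Theta M)^T,$$

so the skew-symmetry condition is equivalent to $\dot G=2\dot\alpha G$.

*Sufficiency.* This linear equation gives $G=m^2I_q$ with $m=m_0e^{\alpha(t)-\alpha(0)}$. It also shows that $\dot\alpha=\dot m/m$.

*Necessity.* If $G=m^2I_q$, define $\alpha$ and $\Theta$ by $\dot\alpha=\dot m/m$ and $\dot\Theta=m^{-2}(\nabla U+\dot\alpha M)M^T$. Then Eq. (2) holds and $\dot G=2\dot\alpha G$. □

## 3. Stability of Second-Order Learning

### 3.1. *Some notes on critical points and minima*

Define the *torque* $A(M)=M(\nabla U)^T-(\nabla U)M^T$, a continuous skew-symmetric function of $M$. The second equation in (1) reads

$$\dot B=A(M)-\mu(\dot MM^T-M\dot M^T). \tag{3}$$

The tangent vectors to $\mathcal H$ at $M$ are the matrices $SM$ with $S$ skew-symmetric [10], and $\langle\nabla U,SM\rangle=-\frac12\langle A(M),S\rangle$. Hence $M$ is critical if and only if $A(M)=0$.

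For a non-empty compact set $\mathcal N\subset\mathcal H$, let $d(M)$ be the distance from $M$ to $\mathcal N$. We call $\mathcal N$ a *well* if $U$ has a constant value $U_\star$ on $\mathcal N$ and, for some $r>0$,

$$U(M)>U_\star\quad\text{for all }M\in\mathcal H\text{ with }0<d(M)\le r .$$

The well is *isolated* if $r$ can be chosen so that none of these $M$ is critical.

A strict local minimizer is a well, and the reader may keep $\mathcal N=\{M_\star\}$ in mind. For any criterion, the set of all global minimizers is also a well.

### 3.2. *Energy and torque*

The first lemma is the energy balance.

**Lemma 1**

*Along a solution of Eq. (1), $B$ is skew-symmetric, $M\in\mathcal H$, and the energy $E=U(M)+\frac14\|B\|^2$ satisfies*

$$\dot E=-\mu\|\dot M\|^2. \tag{4}$$

*The solution is bounded and exists for all $t\ge0$. If $\mu>0$, then $\int_0^\infty\|\dot M\|^2dt<\infty$.*

**Proof**

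Since $\dot B$ is skew-symmetric, so is $B$. Thus $\frac{d}{dt}M^TM=M^T(B^T+B)M=0$, and

$$\frac{d}{dt}\tfrac14\|B\|^2=\langle B,H\rangle=-\langle BM,\nabla U+\mu\dot M\rangle=-\dot U-\mu\|\dot M\|^2 .$$

This is Eq. (4). As $U$ is bounded below on the compact set $\mathcal H$, Eq. (4) bounds both $\|B\|$ and $\mu\int\|\dot M\|^2dt$. A solution confined to a compact set exists for all $t\ge0$. □

The second lemma takes the place of the invariance principle.

**Lemma 2**

*If $\mu>0$, every limit point $\bar M$ of $M(t)$, as $t\to\infty$, is critical.*

**Proof**

Let $t_n\to\infty$ with $M(t_n)\to\bar M$, and fix $T>0$. By the Cauchy–Schwarz inequality and Lemma 1,

$$\int_{t_n}^{t_n+T}\|\dot M\|\,dt\le\Big(T\int_{t_n}^\infty\|\dot M\|^2dt\Big)^{1/2}\longrightarrow0 .$$

So, on the intervals $[t_n,t_n+T]$, the matrix $M$ tends uniformly to $\bar M$, and the integral of the friction term in Eq. (3) tends to zero. Integrating Eq. (3) gives

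$$B(t_n+T)-B(t_n)\longrightarrow T\,A(\bar M).$$

Hence $T\|A(\bar M)\|\le2\sup_t\|B(t)\|<\infty$ for every $T$, and $A(\bar M)=0$. □

### 3.3. *The stability theorem*

We can now prove the main result, for all $q\le p$ at once.

**Theorem 2**

*Let $\mathcal N$ be a well of $U$.*

*(a) Let $\mu\ge0$. For each $\varepsilon>0$ there is $\delta>0$ such that every solution with $\|B(0)\|<\delta$ and $d(M(0))<\delta$ satisfies $\|B(t)\|<\varepsilon$ and $d(M(t))<\varepsilon$ for all $t\ge0$.*

*(b) If $\mu>0$ and $\mathcal N$ is isolated, $\delta$ can be chosen so that also $d(M(t))\to0$ and, when $q=p$, $B(t)\to0$.*

**Proof**

*Stability.* We may assume $\varepsilon\le r$. Choose $0<\eta\le\varepsilon^2/4$ such that $U\ge U_\star+\eta$ on the compact set $\{M\in\mathcal H\mid d(M)=\varepsilon\}$. By continuity, choose $\delta\le\varepsilon$ so small that the initial conditions imply $E(0)<U_\star+\eta$.

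Since $U\le E\le E(0)$, the trajectory never meets that set, so $d(M(t))<\varepsilon$. Then $U\ge U_\star$ along it, and $\frac14\|B\|^2=E-U<\eta\le\varepsilon^2/4$.

*Attraction.* Take $r$ as in the definition of an isolated well. Every limit point of $M(t)$ has $d\le r$ and is critical by Lemma 2, so it lies in $\mathcal N$. By compactness $d(M(t))\to0$, and hence $U(M(t))\to U_\star$.

The energy is monotone and bounded, so $\|B\|^2=4(E-U)$ has a limit. When $q=p$, this function equals the integrable function $\|\dot M\|^2$, so the limit is zero. □

Theorems 6 and 7 of Ref. 1 follow, with their exact range of validity. Here a point $M_\star$ is called *asymptotically stable* if conclusions (a) and (b) hold for $\mathcal N=\{M_\star\}$. For $q=p$ this is the usual asymptotic stability of $(0,M_\star)$.

**Corollary 1**

*Let $M_\star$ be a local minimizer. If it is strict, $(0,M_\star)$ is Lyapunov stable for all $\mu\ge0$. If $\mu>0$, then $M_\star$ is asymptotically stable if and only if it is an isolated critical point.*

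**Proof**

The first claim is Theorem 2(a).

Suppose $M_\star$ is an isolated critical point. It is then a strict minimizer, because a nearby point with the same value would be a local minimizer and hence critical. So $\{M_\star\}$ is an isolated well, and Theorem 2 applies.

Otherwise, there are critical points $M\ne M_\star$ arbitrarily near $M_\star$. Each gives a constant solution $(0,M)$, which does not approach $M_\star$. □

## 4. Complements and Case-Studies

Nothing in this section is needed for the proof above.

### 4.1. *Rectangular networks with large angular velocity*

If $q\le p-2$, there are non-zero skew-symmetric matrices $B_\star$ with $B_\star M_\star=0$. For critical $M_\star$, each pair $(B_\star,M_\star)$ is an equilibrium, so $B\to0$ cannot be asserted in general. One may instead read Theorem 7 of Ref. 1 as a statement about $M$ and $\dot M$, with no smallness assumption on $B(0)$. This stronger version also holds.

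**Theorem 3**

*Let $\mathcal N$ be a well and $\mu\ge0$. For each $\varepsilon>0$ there is $\delta>0$ such that every solution with $\|\dot M(0)\|<\delta$ and $d(M(0))<\delta$ satisfies $\|\dot M(t)\|<\varepsilon$ and $d(M(t))<\varepsilon$ for all $t\ge0$. If $\mu>0$ and $\mathcal N$ is isolated, $\delta$ can be chosen so that also $\dot M(t)\to0$ and $d(M(t))\to0$.*

**Proof**

*A conserved quantity.* Put $P=MM^T$, $Q=I_p-P$ and $C=QBQ$. Then $\dot Q=BQ-QB$. Also $HQ=0$, so $Q\dot BQ=0$. It follows that $\dot C=BC-CB$, and

$$\tfrac12\tfrac{d}{dt}\|C\|^2=\operatorname{tr}(CC^TB)-\operatorname{tr}(C^TCB)=0,$$

because $B$ is skew-symmetric.

*The reduced energy.* Let $K=\frac14(\|B\|^2-\|C\|^2)$. Then $U+K$ differs from $E$ by a constant, so it is non-increasing. Orthogonal decomposition gives $4K=\|BP\|^2+\|PBQ\|^2$, while $\|PBQ\|=\|QBP\|\le\|BP\|=\|\dot M\|$. Hence

$$\tfrac14\|\dot M\|^2\le K\le\tfrac12\|\dot M\|^2. \tag{5}$$

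*Conclusion.* Take $\varepsilon\le r$ and $\eta$ as in the proof of Theorem 2. By Eq. (5), a small enough $\delta\le\varepsilon$ ensures $U+K<U_\star+\eta$ at $t=0$, and hence at all later times. As before, $d(M(t))<\varepsilon$, and then $\frac14\|\dot M\|^2\le K<\eta\le\varepsilon^2/4$.

If $\mu>0$ and $\mathcal N$ is isolated, Lemma 2 again gives $d(M(t))\to0$. Both $U+K$ and $U$ then converge, so $K$ converges. By Eq. (5) and Lemma 1, $K$ is integrable. Thus $K\to0$ and $\dot M\to0$. □

The constancy of $\|C\|$ is the usual conservation of momentum associated with a symmetry, here the rotations that fix $M$. The function $K$ is the kinetic energy of the canonical metric on the Stiefel manifold [10].

### 4.2. *A case-study on the hypotheses*

Let $p=q=2$.

- *Strictness cannot simply be dropped.* For constant $U$ and $\mu=0$, the solutions are $M(t)=e^{tB(0)}M(0)$. Any non-zero $B(0)$, however small, carries $M$ around a whole circle. The motion is bounded, but no state $(0,M_\star)$ is Lyapunov stable.

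- *Strictness does not give attraction.* Let $x$ be the $(2,1)$ entry of $M$, and let $U=x^6(2+\sin(1/x))$, with $U=0$ at $x=0$. This criterion is $C^1$, and $I_2$ is a strict local minimizer, near which $x$ is a coordinate on $\mathcal H$. At $x=1/(n\pi)$ we have $dU/dx=x^4(12x-(-1)^n)$, whose sign alternates for $n\ge4$. Critical points therefore accumulate at $I_2$. By Corollary 1, it is stable but not asymptotically stable.

### 4.3. *A case-study on analytic criteria*

The variance and kurtosis criteria of Ref. 1 are polynomials in $M$. For any real-analytic criterion, every well is isolated.

To see this, we use Łojasiewicz's inequality [11]: if $f$ is real-analytic near $x_0\in\mathbb R^n$, there are $c>0$ and $\theta\in(0,1)$ such that $|f(x)-f(x_0)|^\theta\le c\|\nabla f(x)\|$ near $x_0$. Applied in analytic charts of $\mathcal H$, it shows that each point of a well $\mathcal N$ has a neighborhood in which all critical points have the value $U_\star$. By compactness, this holds for all critical points sufficiently close to $\mathcal N$. By the definition of a well, these lie in $\mathcal N$.

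Thus, for analytic $U$ and $\mu>0$, the conclusions of Theorems 2 and 3 hold in full for every strict local minimizer and for the set of all global minimizers.

## 5. Conclusions

For a $C^1$ criterion, the stability of mechanical learning follows from two facts. The energy bounds the angular velocity and, with friction, makes the speed square-integrable. A bounded angular velocity then excludes a non-zero torque at any limit point. Together with Dirichlet's barrier, these facts give Lyapunov stability at strict local minimizers and, with friction, asymptotic stability at exactly those local minimizers that are isolated critical points.
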